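\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbY}{\mathbb Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\hR}{\widehat R}
\newcommand{\tR}{\widetilde R}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\title{Cross-Validation along a Gaussian Path:\\
Minimax Estimation of the Realized Error of Arbitrary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

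\begin{document}
\maketitle

\begin{abstract}
We study how well the actual error of a fitted model can be measured from the data used to fit it, when nothing is assumed about the fitting procedure. Let $Y\sim\N(\theta,\Sigma)$, and let $g_1,\dots,g_M$ be arbitrary measurable prediction functions. We construct a black-box cross-validation method that estimates all the distances $\|g_j(Y)-\theta\|$ to within any fixed relative error plus $(x\|\Sigma\|_F)^{1/2}$. Its failure probability is of order $\log(Mx)/x$, for every $x\ge 4$. A matching lower bound shows that this is the minimax order, including the logarithm, even for methods that know the functions completely.

For white noise in dimension $n$, the realized squared loss of every estimator can therefore be estimated with vanishing relative error once it is of larger order than $\sigma^2\sqrt n$. The same threshold is necessary for a constant estimator. It follows that every estimator is the center of an honest confidence ball whose radius has optimal order at every $\theta$. The reported fit is neither randomized nor trained on a subsample.
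\end{abstract}

\section{Introduction}

A data analyst who has fitted a model wants to know how accurate that fit is. In fixed-design problems the observations are not identically distributed, and holding some of them out need not answer the question. Gaussian randomization offers another way to form training and test data. It underlies the coupled bootstrap of \citet{olt} and the antithetic cross-validation of \citet{lps}.

Two gaps separate these methods from the analyst's question. First, their strongest guarantees require a weakly differentiable prediction function. Trees, subset selection, and most pipelines with a tuning step are discontinuous, and \citet{lps} list such functions as their first open problem. Second, the methods target an error averaged over training sets. For an unstable procedure, this average can be far from the error of the fit at hand. The error of a refit on perturbed data can be just as far from it.

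In this paper we close both gaps for normal data and determine the best guarantee that is possible. We do not treat refits as substitutes for the original fit. We use them to learn the directions in which the procedure can overfit. Only a limited number of refits can reveal an important new direction, and the original fit is unlikely to be one of them.

\section{Framework, main result, and related work}

\subsection{The estimand and the main theorem}

We observe $Y=\theta+Z\in\R^n$, where $Z\sim\N(0,\Sigma)$. The mean $\theta$ is unrestricted, and $\Sigma$ is known and positive definite. Any covariates are fixed. We write $\|\cdot\|$ for the Euclidean norm and set
\[
\tau=\|\Sigma\|_F,\qquad\text{so that }\tau=\sigma^2\sqrt n\text{ when }\Sigma=\sigma^2I_n .
\]
Given measurable functions $g_1,\dots,g_M:\R^n\to\R^n$, our estimands are the random distances
\[
R_j=\|g_j(Y)-\theta\|,\qquad j\in[M]=\{1,\dots,M\}.
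\]
We write $R_*=\min_jR_j$. If $\widetilde Y$ is an independent copy of $Y$, then $\E[\|g_j(Y)-\widetilde Y\|^2\mid Y]=R_j^2+\tr\Sigma$. Thus $R_j$ determines the realized prediction error of the $j$-th fit.

For a relative tolerance $\ep$ and an absolute tolerance $\sqrt{x\tau}$, define the minimax failure probability
\[
\mathcal P(M,x,\ep)=\sup_{n,\,\Sigma,\,g_1,\dots,g_M}\ \inf_{\hR}\ \sup_{\theta\in\R^n}\
\bbP_\theta\Big(|\hR_j-R_j|>\ep R_j+\sqrt{x\tau}\ \text{ for some }j\Big).
\]
The infimum is over all randomized estimators based on $Y$, with full knowledge of $\Sigma$ and $g_1,\dots,g_M$.

\begin{theorem}[Minimax failure probability]\label{thm:main}
For each $\ep\in(0,1)$ there are constants $c_\ep,C_\ep>0$ such that, for all $M\ge1$ and $x\ge4$,
\[
c_\ep\min\Big\{1,\frac{\log(Mx)}{x}\Big\}\le\mathcal P(M,x,\ep)\le C_\ep\min\Big\{1,\frac{\log(Mx)}{x}\Big\}.
\]
A single estimator attains the upper bound for all $x$. It evaluates each $g_j$ at $Y$ and at no more than $\sqrt n$ other points.
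\end{theorem}

\subsection{Highlights of the result}

\begin{enumerate}
\item \textbf{The consistency threshold does not depend on smoothness.} For any single $g$, a version of our estimator satisfies $\hR/R\to1$ in probability whenever $R^2/\tau\to\infty$. For every $\Sigma$, the scale $\tau$ is unavoidable even when $g$ is constant. For white noise, the result covers fits whose loss is far below the total noise $n\sigma^2$.

\item \textbf{Optimal confidence balls around any estimator.} We obtain an honest ball centered at $g(Y)$ with radius at most $(1+O(\ep))R+O_P(\sqrt\tau)$. Every honest ball with this center needs radius $\max\{R,\sqrt\tau/4\}$ with substantial probability, at every $\theta$.

\item \textbf{Comparison of many fits.} The guarantee is simultaneous, at a cost of order $\tau\log(2M)$ in squared error. It can be used to select a fit that competes with the best \emph{realized} fit.
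\end{enumerate}

\subsection{Related work and contributions}

Stein's unbiased risk estimate \citep[SURE;][]{stein} applies to weakly differentiable functions. \citet{bz} computed its mean squared error as an estimator of the realized loss. For white noise and $1$-Lipschitz functions, their formula gives an error of order $\sigma^2\sqrt n+\sigma(\E R^2)^{1/2}$. \citet{mh} extended Stein's formula to piecewise Lipschitz functions, using the geometry of the discontinuities.

Estimates based on added noise go back to \citet{breiman}; see also \citet{ramani} and \citet{tian}. The coupled bootstrap \citep{olt} is unbiased for the risk of any function at an inflated noise level. \citet{lps} showed that antithetic noise keeps the variance bounded for smooth functions as the inflation vanishes. \citet{clp} proved optimality properties of that scheme and analyzed functions with finitely many jump surfaces. The last three papers are the closest to ours in method, and all three concern expected error. \citet{bht} discuss the distinction between expected and realized error. Wild refitting \citep{wainwright} gives black-box upper bounds on realized error under a non-expansiveness condition. For i.i.d.\ data, \citet{lb} establish limits on assumption-free evaluation of algorithms.

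The lower limit $\sigma n^{1/4}$ on the radius of an honest confidence ball is due to \citet{li}. Balls attaining it have been built around specific estimators \citep{bd,baraud} and from SURE \citep{bz}. \citet{rv} allow an arbitrary center, provided it is computed from a separate part of the sample. Likewise, \citet{bellec} competes with the best realized fit without sample splitting, but for affine estimators. Our contribution is a two-sided, minimax optimal measurement of the error of arbitrary full-data fits.

Several ideas in the proofs are borrowed. Our update is a step of matching pursuit \citep{mz}. Counting updates by a decreasing potential is the mistake-bound argument, used for adaptive queries by \citet{hr}. Stopping at a random time is an online-to-batch conversion \citep{hw}. Revealing data along a Gaussian path is the device of stochastic localization \citep{eldan,em}. The fact that a relative variance change of order $n^{-1/2}$ is hard to detect also drives sample amplification \citep{agsv}. Our main lower bound uses random coding and the change of measure behind the meta-converse of \citet{ppv}.

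The rest of the paper is organized as follows.
\begin{enumerate}
\item Section~\ref{sec:method} constructs the estimator and relates it to SURE.
\item Section~\ref{sec:theory} gives the upper and lower bounds and their consequences.
\item Section~\ref{sec:general} treats approximately normal statistics and estimated covariances.
\item Section~\ref{sec:conclusion} discusses limitations. The longer proofs are in the appendices.
\end{enumerate}

\section{The proposed estimator}\label{sec:method}

Dividing the data, the mean and the fits by $\sqrt\tau$, we assume in this section that $\tau=1$. Then $\Sigma\preceq I_n$ and $1\le\tr\Sigma\le\sqrt n$. Ties are always broken by the smallest index.

\subsection{Randomization along a path}

For white noise, \citet{olt} and \citet{lps} add $\sqrt\alpha\,\om$ to $Y$ to form training data and subtract $\om/\sqrt\alpha$ to form test data. We apply such a split repeatedly, each time to the previous training vector. Let $\om^{(1)},\om^{(2)},\dots$ be independent $\N(0,I_n)$ vectors, independent of $Y$. Set $Y^{(0)}=Y$ and
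\begin{equation}\label{eq:path}
Y^{(l)}=Y^{(l-1)}+\sqrt\alpha\,\Sigma\om^{(l)},\qquad
T^{(l)}=Y^{(l-1)}-\frac{\om^{(l)}}{\sqrt\alpha},\qquad l\ge1 .
\end{equation}
We call $Y^{(l)}$ the $l$-th fold, and write $\bbY_l=(Y^{(l)},\om^{(l+1)},\om^{(l+2)},\dots)$ for the path from that fold onward. Since $\operatorname{Cov}(Y^{(1)},T^{(1)})=\Sigma-\Sigma=0$,
\begin{equation}\label{eq:indep}
T^{(1)}\sim\N(\theta,\Sigma+\alpha^{-1}I_n)\quad\text{is independent of }\bbY_1 .
\end{equation}
The training noise in \eqref{eq:path} has covariance proportional to $\Sigma^2$. This choice makes the test noise nearly isotropic, and it keeps the law of $Y^{(l)}$ comparable to that of $Y$ as long as $l\alpha\le1/2$.

\subsection{One pass at a given resolution}\label{sec:pass}

A \emph{pass} has a radius $\rho\ge2$, a resolution $\eta\in(0,\rho]$, and an integer budget $K$. We require
\begin{equation}\label{eq:param}
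\alpha=\frac{48\log(M\rho)}{\eta^2}\le\frac14,\qquad 1\le K\le\frac1{4\alpha}.
\end{equation}
Draw $L$ uniformly from $[K]$, independently of everything else, and start from the center $c=0$. Visit the folds $l=2L,2L-2,\dots,2$ in this order. At fold $l$, do the following.
\begin{enumerate}
\item Compute the refits $g_j(Y^{(l)})$. Let $u_j$ be the unit vector pointing from $c$ to $g_j(Y^{(l)})$, with $u_j=0$ if the two points coincide.
\item Compute $\hat e_j=\langle u_j,T^{(l)}-c\rangle$, and let $J$ maximize $|\hat e_j|$.
\item If $|\hat e_J|\ge3\eta$, replace $c$ by $c+\hat e_Ju_J$.
\end{enumerate}
With the final center $c$, put $b_j=\|g_j(Y)-c\|$ and let $j_0$ minimize $b_j$. The output of the pass is
\begin{equation}\label{eq:pass}
\tR_j=\sqrt{(b_j^2+\widehat D)_+},\qquad
\widehat D=\|Y-c\|^2-\tr\Sigma+\frac2{\sqrt\alpha}\big\langle\om^{(1)},c-g_{j_0}(Y)\big\rangle .
\end{equation}
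The updates aim to make $\theta-c$ nearly orthogonal to each $g_j(Y)-c$. When this succeeds, Pythagoras' theorem gives $R_j^2\approx b_j^2+\|c-\theta\|^2$. The center is independent of $T^{(1)}$, which allows $\widehat D$ to estimate $\|c-\theta\|^2$.

\subsection{Combining resolutions}\label{sec:combine}

Fix $\ep\in(0,1)$ and $\beta\in(1/2,1]$. Theorem~\ref{thm:main} uses $\beta=1$. For $i\ge1$, define
\[
\rho_i=2^i,\qquad t_i=\frac{\ep\rho_i^\beta}{8},\qquad \eta_i=\frac{t_i}{12},\qquad
\alpha_i=\frac{48\log(M\rho_i)}{\eta_i^2},\qquad K_i=\Big\lfloor\frac1{4\alpha_i}\Big\rfloor .
\]
The sequence $\alpha_i$ is nonincreasing and tends to zero. Let $i_0$ be the first index with $\alpha_i\le1/4$, and let $I$ be the first index $i\ge i_0$ with $t_i\ge2\sqrt{\tr\Sigma}$. Pass $i$ is the pass with parameters $(\rho_i,\eta_i,K_i)$.

Start with $i=I$ and $\hR_j=\|g_j(Y)-Y\|$. While $i>i_0$ and $\min_j\hR_j\le\rho_i/4$, repeat these steps.
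\begin{enumerate}
\item Run pass $i-1$, obtaining $\tR_1,\dots,\tR_M$.
\item Replace each $\hR_j$ by the point of $[\hR_j-t_i,\hR_j+t_i]$ nearest to $\tR_j$.
\item Decrease $i$ by one.
\end{enumerate}
The final values $\hR_1,\dots,\hR_M$ are the \emph{path cross-validation} estimates. Since $\eta_{i+1}^2\ge2\eta_i^2$, the number of refits of each function is at most
\[
\sum_{i_0\le i<I}K_i\le\sum_{i_0\le i<I}\eta_i^2\le 2\cdot\frac{4\tr\Sigma}{144}\le\sqrt n .
\]

\subsection{Relation to SURE and antithetic randomization}

Let $M=1$ and let $g$ be differentiable. If we put $c=g(Y^{(1)})$ in \eqref{eq:pass} and let $\alpha\to0$, then $b_1^2+\widehat D$ tends to
\[
\|Y-g(Y)\|^2-\tr\Sigma+2\,\om^{(1)\top}\nabla g(Y)\Sigma\,\om^{(1)} .
\]
The conditional mean of this limit, given $Y$, is SURE.

Subtracting $g_{j_0}(Y)$ in \eqref{eq:pass} produces the cancellation that \citet{lps} obtain from zero-sum noise, in the control-variate form of \citet{ramani}. This cancellation is needed to reach the scale $\tau$. Without it, centering at $Y$ would leave an error of order at least $\sigma^2n^{3/4}$ for white noise.

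\section{Error analysis}\label{sec:theory}

\subsection{Upper bound}

We begin with a single pass.

\begin{proposition}[Accuracy of a pass]\label{prop:pass}
Let $\tau=1$ and assume \eqref{eq:param}. For all $\theta$ and all measurable $g_1,\dots,g_M$,
\[
\bbP_\theta\Big(R_*\le\rho\ \text{ and }\ \max_j|\tR_j-R_j|>12\eta\Big)\le\frac{23\rho^2}{\eta^2K}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:pass}. Its idea is as follows. Call a fold bad if some refit is within $\rho$ of $\theta$, but the orthogonality sought in Section~\ref{sec:pass} fails. The first bad fold brings the center within $3\rho$ of $\theta$, however far away it started. Each later bad fold lowers the squared distance by $3\eta^2$. Hence there are $O(\rho^2/\eta^2)$ bad folds, a number free of $n$ and $M$. All folds have comparable laws, so the original data are unlikely to form a bad fold.

\begin{theorem}[Upper bound]\label{thm:upper}
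There is a constant $C_\beta$, depending only on $\beta$, with the following property. For all $n,\Sigma,\theta$, all measurable $g_1,\dots,g_M$ and all $x\ge4$, path cross-validation satisfies
\[
\bbP_\theta\Big(\max_j|\hR_j-R_j|>\ep R_*^{\beta}\tau^{(1-\beta)/2}+\sqrt{x\tau}\Big)
\le\frac{C_\beta\log(Mx)}{\ep^4x^{2\beta-1}} .
\]
\end{theorem}

\begin{proof}
Take $\tau=1$. Let $m\ge1$ satisfy $\sqrt x/2<\rho_m\le\sqrt x$. If $m<i_0$, then $\alpha_m>1/4$. In that case $\log(Mx)/(\ep^4x^{2\beta-1})$ exceeds a positive absolute constant, and the claim is trivial. So assume $m\ge i_0$.

Generate the randomness for every pass, whether or not the pass is run. Let $\mathcal G$ be the event that $\|Z\|\le t_{\max\{m,I\}}$ and that the event in Proposition~\ref{prop:pass} occurs for no pass $i$ with $m\le i<I$. We have $\operatorname{Var}(\|Z\|^2)=2$, so Chebyshev's inequality gives $\bbP(\|Z\|>t)\le4/t^4$ for $t\ge2\sqrt{\tr\Sigma}$. Since $K_i\ge1/(8\alpha_i)$,
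\[
\bbP(\mathcal G^c)\le\frac4{t_m^4}+\sum_{i\ge m}\frac{184\,\alpha_i\rho_i^2}{\eta_i^2}
\le\frac C{\ep^4}\sum_{i\ge m}\frac{\log(M\rho_i)}{\rho_i^{4\beta-2}}
\le\frac{C_\beta\log(Mx)}{\ep^4x^{2\beta-1}} .
\]

Now work on $\mathcal G$. The initial errors are at most $\|Z\|$. From the moment the loop has index $i$, each estimate moves by at most $\sum_{l\le i}t_l\le4t_i$ in total. If $m\ge I$, the final errors are therefore at most $5t_m\le\sqrt x$.

Suppose $m<I$. We claim that all errors are at most $t_i$ whenever the loop has index $i\ge m$. This holds for $i=I$. If it holds for some $i>m$ and the loop continues, then
\[
R_*\le\rho_i/4+t_i\le\rho_{i-1}.
\]
Pass $i-1$ therefore has errors at most $12\eta_{i-1}=t_{i-1}$. The interval in step 2 contains $R_j$, so projecting onto it does not increase the error. This proves the claim.

If the loop reaches index $m$, the final errors are again at most $5t_m\le\sqrt x$. Otherwise it stops at some $i>m$ with $\min_j\hR_j>\rho_i/4$. Then $R_*>\rho_i/4-t_i\ge\rho_i/8$, and the errors are at most $t_i\le\ep(\rho_i/8)^\beta\le\ep R_*^\beta$.
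\end{proof}

\begin{remark}[Ratio consistency]
Take $M=1$, $\ep=1/2$ and any fixed $\beta\in(1/2,1)$. Then
\[
\hR/R-1=O_P\big((\tau/R^2)^{(1-\beta)/2}+(\tau/R^2)^{1/2}\big),
\]
uniformly over $n,\Sigma,\theta$ and $g$. Hence $\hR/R\to1$ in probability along every sequence of problems in which $R^2/\tau\to\infty$ in probability.
\end{remark}

\begin{remark}[Fewer refits]
Let $\beta=1$. There are at most $1+\log_2n$ passes. Capping each $K_i$ at $K$ adds at most $C\log(2n)/(\ep^2K)$ to the bound, by the same proof. For a fixed tolerance and confidence level, $O(\log^2n)$ refits therefore suffice.
\end{remark}

\subsection{Lower bound}

The next result shows that the failure probability above cannot be reduced. It applies even if the distances are sought only up to a large constant factor.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge4096$ be even, $\Sigma=I_n$ and $M\ge1$. There are measurable $g_1,\dots,g_M$ such that, for every $\ep\in(0,1)$, every $0\le t\le(1-\ep)\sqrt n/4$ and every randomized estimator $\hR$,
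\[
\sup_\theta\bbP_\theta\big(|\hR_j-R_j|>\ep R_j+t\ \text{ for some }j\big)
\ge\frac1{640}\min\Big\{1,\frac{\log(M\sqrt n/4)}{\sqrt n}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The functions list plausible members of a large finite set of means. The true mean can appear in this list when the data are not strong enough to certify it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $\beta=1$, since $R_*\le R_j$. For the lower bound, let $n$ be the smallest even integer with $\sqrt n\ge16x/(1-\ep)^2$. Then $n\ge4096$ and $4x\le\sqrt n\le17x/(1-\ep)^2$. Also $t=(x\sqrt n)^{1/2}\le(1-\ep)\sqrt n/4$. Theorem~\ref{thm:lower} now gives the claim with $c_\ep=(1-\ep)^2/10880$.
\end{proof}

\subsection{Confidence balls and tuning}

\begin{corollary}\label{cor:balls}
Let $\beta=1$ and $\delta\in(0,1)$. Choose $x\ge4$ with $C_1\log(Mx)\le\delta\ep^4x$, which is possible with $x=O_{\ep,\delta}(\log(2M))$. Put $\hat r_j=(\hR_j+\sqrt{x\tau})/(1-\ep)$, and let $\hat\jmath$ minimize $\hR_j$. For every $\theta$, with probability at least $1-\delta$,
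\[
R_j\le\hat r_j\le\frac{(1+\ep)R_j+2\sqrt{x\tau}}{1-\ep}\quad\text{for all }j,
\qquad\text{and}\qquad
R_{\hat\jmath}\le(1+2\ep)R_*+2\sqrt{x\tau}.
\]
\end{corollary}

\begin{proof}
Both statements follow from $\max_j|\hR_j-R_j|\le\ep R_*+\sqrt{x\tau}$.
\end{proof}

Thus the balls with centers $g_j(Y)$ and radii $\hat r_j$ cover $\theta$ simultaneously. For $M=1$, the radius has optimal order in every individual problem. This follows from a classical testing argument \citep{li,is}, which we give for general $\Sigma$.

\begin{proposition}\label{prop:floor}
Fix any $\Sigma$ and $g$, and write $R=\|g(Y)-\theta\|$. If $\bbP_\theta(R\le\hat r)\ge1-\delta$ for all $\theta$, then for every $\theta_0$,
\[
\bbP_{\theta_0}\big(\hat r\ge\max\{R,\sqrt\tau/4\}\big)\ge0.9-2\delta .
\]
\end{proposition}

\begin{proof}
Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. Let $\theta_i=\theta_{0,i}\pm\lambda_i/(2\sqrt\tau)$ with independent fair signs, so that $\|\theta-\theta_0\|=\sqrt\tau/2$. The resulting mixture law of $Y$ has $\chi^2$-divergence
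\[
\prod_i\cosh\Big(\frac{\lambda_i}{4\tau}\Big)-1\le e^{1/32}-1
\]
from $\bbP_{\theta_0}$. Their total variation distance is therefore below $0.1$. Under the mixture, the ball meets the sphere of radius $\sqrt\tau/2$ around $\theta_0$ with probability at least $1-\delta$. Under $\bbP_{\theta_0}$, it thus meets this sphere and contains $\theta_0$ with probability at least $0.9-2\delta$. On this event $\hat r\ge\max\{R,\sqrt\tau/4\}$.
\end{proof}

In particular, let $g\equiv0$, and suppose an estimator satisfies $|\hR-R|\le\ep R+t$ with probability at least $3/4$ for all $\theta$. Applying the proposition to $\hat r=(\hR+t)/(1-\ep)$ at $\theta_0=0$ gives $t\ge(1-\ep)\sqrt\tau/8$. So the additive term of order $\sqrt\tau$ is needed for every covariance matrix.

\section{Approximately normal statistics and estimated covariance}\label{sec:general}

As in \citet{lps}, the vector being randomized may be a sufficient statistic. A loss $\|A(g-\theta)\|^2$ with $A$ invertible is handled by working with $AY$, for which $\tau=\|A\Sigma A^\top\|_F$. The working normal law also need not be exact.

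\begin{corollary}\label{cor:robust}
Suppose that $Y-\theta$ has law $Q$, and that path cross-validation is run with the matrix $\Sigma$. Let $\delta$ denote the bound in Theorem~\ref{thm:upper}. The failure event in that theorem has probability at most
\[
\min\Big\{\delta+\mathrm{TV}\big(Q,\N(0,\Sigma)\big),\ \sqrt{\delta\,\big[1+\chi^2\big(Q\,\|\,\N(0,\Sigma)\big)\big]}\Big\}.
\]
\end{corollary}

\begin{proof}
The event is determined by $Y-\theta$ and the independent randomization. Apply the definition of total variation for the first bound, and the Cauchy--Schwarz inequality for the second.
\end{proof}

\begin{example}[Regression with unknown variance]
Let $Y\sim\N(\theta,\sigma^2I_n)$, where $\theta$ and all fitted values lie in a known subspace of dimension $p\le n/2$. Let $\hat\sigma^2$ be the residual variance estimate. Condition on the residual vector. Each fit is then a function of the $p$-dimensional projection of $Y$, to which we apply the method with $\beta=1$ and $\Sigma=\hat\sigma^2I_p$.

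Put $v=\sigma^2/\hat\sigma^2-1$. For $|v|<1$ we have $1+\chi^2=(1-v^2)^{-p/2}$, which is $O_P(1)$ as $p\to\infty$ because $pv^2=O_P(1)$. Hence
\[
\max_j|\hR_j-R_j|\le\ep R_*+O_P\big(\sigma p^{1/4}\sqrt{\log(2M)}\big).
\]
This holds for every design and for fits produced by any amount of model search.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For normal data, smoothness and stability are not needed to measure the error of a fit with small relative error. They do not change the scale at which this becomes possible. The cost of assuming nothing appears in the failure probability, whose minimax order is $\log(Mx)/x$.

Three limitations remain.
\begin{enumerate}
\item[(1)] Our constants were chosen for short proofs and are far too large for practical use. We report no experiments. A practical version would need calibrated thresholds.
\item[(2)] Theorem~\ref{thm:main} is sharp in $M$ and $x$ with the worst case taken over dimensions. We do not determine the optimal dependence on $\ep$, or the whole tail in a fixed dimension.
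\item[(3)] Corollary~\ref{cor:robust} gives nothing for discrete statistics, such as those in logistic regression. An arbitrary function can distinguish such data from their Gaussian perturbations.
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:pass}}\label{app:pass}

Condition \eqref{eq:param} implies
\begin{equation}\label{eq:small}
K\le\eta^2\le\rho^2,\qquad 2K\alpha\le\tfrac12,\qquad Me^{-\alpha\eta^2/4}=M(M\rho)^{-12}\le K^{-6}.
\end{equation}
The covariance matrix in \eqref{eq:indep} is at most $(2/\alpha)I_n$.

Consider an even fold $l\ge0$, and let $c$ be the center on arrival at that fold. For $l=0$ this is the final center. Write $x_j=g_j(Y^{(l)})$, define $u_j$ as in Section~\ref{sec:pass}, and put $e_j=\langle u_j,\theta-c\rangle$. Call the fold \emph{bad} if
\[
\min_j\|x_j-\theta\|\le\rho\qquad\text{and}\qquad\max_j|e_j|>4\eta .
\]
In Steps 1 and 2 we study the full run, which starts at fold $2K$.

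\paragraph{Step 1: the test noise is small.}
At an even fold $l\ge2$, let $\xi=T^{(l)}-\theta$. Let $\Pi_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{c-\theta,x_j-\theta\}$. Let $\mathcal H$ be the event that $\max_j\|\Pi_j\xi\|\le\eta$ at all of the folds $2,4,\dots,2K$.

The projections at fold $l$ are functions of $\bbY_l$, and failure at that fold is an event determined by $\bbY_{l-1}$. Evaluate the same event on $\bbY_0$ in place of $\bbY_{l-1}$. By \eqref{eq:indep}, the test vector is then independent of the projections, which have rank at most two. The probability is therefore at most
\[
M\,\bbP(\chi_2^2>\alpha\eta^2/2)=Me^{-\alpha\eta^2/4}\le K^{-6}.
\]
Lemma~\ref{lem:change}(b) and a union bound over the $K$ folds give $\bbP(\mathcal H^c)\le1.1K^{-2}$.

\paragraph{Step 2: there are few bad folds.}
Work on $\mathcal H$, at an even fold $l\ge2$. Since $u_j\in V_j$, we have $|\hat e_j-e_j|\le\eta$. Write $c^+=c+\hat e_Ju_J$. If an update occurs, then $|\hat e_J|\ge3\eta$, and
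\begin{equation}\label{eq:drop}
\|c^+-\theta\|^2=\|c-\theta\|^2-\hat e_J^2+2\hat e_J(\hat e_J-e_J)\le\|c-\theta\|^2-3\eta^2 .
\end{equation}
In particular, the distance from the center to $\theta$ never increases.

The point $c^+$ is the nearest point to $T^{(l)}$ in the union of the sets $c+\R u_j$. This union contains every $x_j$, so
\[
\|c^+-\theta\|^2-2\langle c^+-\theta,\xi\rangle\le\|x_j-\theta\|^2-2\langle x_j-\theta,\xi\rangle .
\]
Since $c^+-\theta\in V_J$ and $x_j-\theta\in V_j$, we obtain $(\|c^+-\theta\|-\eta)^2\le(\|x_j-\theta\|+\eta)^2$. Hence
\begin{equation}\label{eq:reset}
\|c^+-\theta\|\le\min_j\|x_j-\theta\|+2\eta .
\end{equation}

Every bad fold $l\ge2$ triggers an update. After the first, \eqref{eq:reset} gives $\|c-\theta\|\le3\rho$. By \eqref{eq:drop}, at most $3\rho^2/\eta^2$ updates can follow. Counting fold $0$ as well, the number of bad folds on $\mathcal H$ is at most $2+3\rho^2/\eta^2\le5\rho^2/\eta^2$.

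\paragraph{Step 3: the original data rarely form a bad fold.}
For $0\le k<K$, let $A_k$ be the event that fold $2k$ is bad in the full run. For $m\in[K]$, let $B_m$ be the event that fold $0$ is bad in the run starting at fold $2m$. The update rule does not depend on the index of the fold. Therefore $A_k$ is the event $B_{K-k}$ evaluated on $\bbY_{2k}$ in place of $\bbY_0$.

Lemma~\ref{lem:change}(a) gives $\bbP(B_{K-k})=\E[\Lambda_{2k}\mathbf 1_{A_k}]$. Put $\Lambda^*=\max_{l\le2K}\Lambda_l$. Average over $L$, and use Steps 1 and 2, Lemma~\ref{lem:change}(c), and the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:bad}
\bbP(B_L)\le\frac1K\E\Big[\Lambda^*\sum_{k<K}\mathbf 1_{A_k}\Big]
\le\frac{15\rho^2}{\eta^2K}+3\sqrt{\bbP(\mathcal H^c)}
\le\frac{15\rho^2}{\eta^2K}+\frac4K .
\end{equation}

\paragraph{Step 4: the output is accurate.}
Let $c$ now be the final center of the actual pass. Put $x_j=g_j(Y)$, $d=\|c-\theta\|$ and $S_j=(b_j^2+d^2)^{1/2}$. Decompose $\theta-c=e_ju_j+w_j$ with $w_j\perp u_j$. Then $R_j$ and $S_j$ are the norms of the vectors $(b_j-e_j,0,\|w_j\|)$ and $(b_j,e_j,\|w_j\|)$. On $\{R_*\le\rho\}\setminus B_L$, it follows that
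\begin{equation}\label{eq:pyth}
|S_j-R_j|\le\sqrt2\,|e_j|\le6\eta\qquad\text{for all }j .
\end{equation}

Substituting $T^{(1)}-\theta=Z-\om^{(1)}/\sqrt\alpha$ in \eqref{eq:pass} gives the identity
\[
\widehat D-d^2=\big(\|Z\|^2-\tr\Sigma\big)-2\langle c-\theta,T^{(1)}-\theta\rangle-\frac2{\sqrt\alpha}\langle\om^{(1)},x_{j_0}-\theta\rangle .
\]
The center is a function of $(L,\bbY_1)$, so it is independent of $T^{(1)}$. The vectors $x_j$ are independent of $\om^{(1)}$. By Chebyshev's inequality, Gaussian tail bounds and \eqref{eq:small}, the inequalities
\[
\big|\|Z\|^2-\tr\Sigma\big|\le\eta^2,\qquad
|\langle c-\theta,T^{(1)}-\theta\rangle|\le\eta d,\qquad
\frac{|\langle\om^{(1)},x_j-\theta\rangle|}{\sqrt\alpha}\le\eta R_j\quad(j\in[M])
\]
all hold outside an event of probability at most $2\eta^{-4}+2K^{-6}\le4/K$.

For every $j$ we have $d\le S_j$ and $R_{j_0}\le b_{j_0}+d\le b_j+d\le\sqrt2S_j$. When the three inequalities hold, we thus get
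\[
|\tR_j^2-S_j^2|\le|\widehat D-d^2|\le\eta^2+5\eta S_j .
\]
Since $\tR_j+S_j\ge\max\{S_j,|\tR_j-S_j|\}$, this forces $|\tR_j-S_j|\le6\eta$. With \eqref{eq:pyth}, we conclude that $|\tR_j-R_j|\le12\eta$. By \eqref{eq:bad}, the total exceptional probability is at most $15\rho^2/(\eta^2K)+8/K\le23\rho^2/(\eta^2K)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
N=2^{n/2},\qquad w=\min\{\sqrt n,\log(M\sqrt n/4)\}\ge1,\qquad
G(\vartheta,y)=\tfrac14\|y\|^2-\tfrac12\|y-\vartheta\|^2 .
\]
Let $\varphi$ and $q$ be the densities of $\N(0,I_n)$ and $\N(0,2I_n)$. Then
\begin{equation}\label{eq:lr}
\varphi(y-\vartheta)=Ne^{G(\vartheta,y)}q(y).
\end{equation}
Given points $\vartheta_1,\dots,\vartheta_N\in\R^n$, define the list
\[
\mathcal L(y)=\{k\in[N]:-w\le G(\vartheta_k,y)\le0\}.
\]
Let $g_j(y)=\vartheta_k$, where $k$ is the $j$-th smallest element of $\mathcal L(y)$. If the list has fewer than $j$ elements, let $g_j(y)=0$.

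\paragraph{Step 1: choosing the points.}
Let $W$ be uniform on $[N]$ and let $Y=\vartheta_W+Z$. Denote by $\mathcal E$ the event that
\[
W\in\mathcal L(Y),\qquad|\mathcal L(Y)|\le M,\qquad
\|\vartheta_k-\vartheta_W\|>\sqrt n/2\ \text{ for all }k\in\mathcal L(Y)\setminus\{W\}.
\]
We show that the points can be chosen so that
\begin{equation}\label{eq:good}
\bbP(\mathcal E)\ge\frac{w}{160\sqrt n}.
\end{equation}
Draw them independently from $\N(0,I_n)$. By Lemma~\ref{lem:density}(a), $\bbP(W\in\mathcal L(Y))\ge w/(40\sqrt n)$.

Condition on $W$, $\vartheta_W$ and $Y=y$. The other points are still independent $\N(0,I_n)$ vectors. Let $\vartheta\sim\N(0,I_n)$, and let $\vartheta'\sim\N(y/2,I_n/2)$ have the corresponding posterior law. By \eqref{eq:lr}, for every Borel set $A$,
\[
N\,\bbP(\vartheta\in A)=\E\big[e^{-G(\vartheta',y)}\ind{\vartheta'\in A}\big].
\]
By Lemma~\ref{lem:density}(b), the expected number of listed indices other than $W$ is at most
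\[
\frac2{\sqrt n}\int_{-w}^0e^{-s}\,ds\le\frac{2e^w}{\sqrt n}\le\frac M2 .
\]
So there are $M$ or more of them with probability at most $1/2$. By Lemma~\ref{lem:density}(c), the expected number of these indices with $\|\vartheta_k-\vartheta_W\|\le\sqrt n/2$ is at most $e^{w-n/16}\le1/4$.

Hence $\mathcal E$ has conditional probability at least $1/4$ whenever $W\in\mathcal L(Y)$. This proves \eqref{eq:good} on average over the points. Fix points for which it holds.

\paragraph{Step 2: an accurate estimator identifies the mean.}
Take any estimator, and let $\delta$ be the supremum in the theorem. Call the estimator \emph{accurate} on the event that $|\hR_j-R_j|\le\ep R_j+t$ for all $j$. On this event,
\begin{equation}\label{eq:sep}
R_j=0\ \Longrightarrow\ \hR_j\le t,\qquad
R_j>\sqrt n/2\ \Longrightarrow\ \hR_j>(1-\ep)\sqrt n/2-t\ge t .
\end{equation}
Find the first $j\le\min\{M,|\mathcal L(Y)|\}$ with $\hR_j\le t$, and let $\widehat W$ be the $j$-th element of the list. If there is no such $j$, set $\widehat W=0$. If $\mathcal E$ occurs and the estimator is accurate, then $\widehat W=W$ by \eqref{eq:sep}. Therefore
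\begin{equation}\label{eq:decode}
\frac1N\sum_{k=1}^N\bbP_{\vartheta_k}(\widehat W=k)\ge\frac w{160\sqrt n}-\delta .
\end{equation}

\paragraph{Step 3: identification causes false alarms.}
Let $\mathbb Q$ be the joint law under which $\theta\sim\N(0,I_n)$ and $Y=\theta+Z$. Under $\mathbb Q$, the vector $Y$ has density $q$. Listed points satisfy $G\le0$, so \eqref{eq:lr} gives
\[
\frac1N\sum_{k=1}^N\bbP_{\vartheta_k}(\widehat W=k)
=\sum_{k=1}^N\E_{\mathbb Q}\big[e^{G(\vartheta_k,Y)}\ind{\widehat W=k}\big]
\le\mathbb Q(\widehat W\ne0).
\]
By \eqref{eq:sep}, if $\widehat W\ne0$, then either the estimator is inaccurate or $\|\theta-\vartheta_{\widehat W}\|\le\sqrt n/2$. Given $Y$ and the randomization, $\theta\sim\N(Y/2,I_n/2)$ under $\mathbb Q$. Lemma~\ref{lem:density}(c) thus gives $\mathbb Q(\widehat W\ne0)\le\delta+e^{-n/16}$. Combining this with \eqref{eq:decode},
\[
2\delta\ge\frac w{160\sqrt n}-e^{-n/16}\ge\frac w{320\sqrt n},
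\]
where the last step uses $w\ge1$ and $n\ge4096$. \qed

\section{Technical lemmas}

\begin{lemma}[Comparison of folds]\label{lem:change}
Let $\tau=1$, and consider the folds with $l\alpha\le1/2$. Let $\Lambda_l$ be the density of $\N(\theta,\Sigma)$ with respect to $\N(\theta,\Sigma+l\alpha\Sigma^2)$, evaluated at $Y^{(l)}$. For every measurable set $E$ of paths:
\begin{enumerate}
\item[(a)] $\bbP(\bbY_0\in E)=\E[\Lambda_l\ind{\bbY_l\in E}]$;
\item[(b)] $\bbP(\bbY_l\in E)\le1.1\,\bbP(\bbY_0\in E)^{1/2}$;
\item[(c)] $\E[\max_l\Lambda_l^2]\le9$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=l\alpha$. The vector $Y^{(l)}\sim\N(\theta,\Sigma+s\Sigma^2)$ is independent of $\om^{(l+1)},\om^{(l+2)},\dots$. This gives (a).

Let $\lambda_i$ be the eigenvalues of $\Sigma$, so that $\sum_i\lambda_i^2=1$. The density of $\N(\theta,\Sigma+s\Sigma^2)$ with respect to $\N(\theta,\Sigma)$ has second moment
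\[
\prod_i(1-s^2\lambda_i^2)^{-1/2}\le(1-s^2)^{-1/2}\le(4/3)^{1/2}
\]
under the latter law. The Cauchy--Schwarz inequality gives (b).

For (c), let $X_{l,i}$ be the coordinates of $Y^{(l)}-\theta$ in an eigenbasis of $\Sigma$. Define
\[
Q_l=\sum_i\frac{\lambda_i(1+l\alpha\lambda_i)-X_{l,i}^2}{1+\lambda_i/2}.
\]
This is a martingale in $l$, and it is bounded above. Since $s\le1/2$,
\[
\log\Lambda_l=\frac12\sum_i\Big\{\log(1+s\lambda_i)-\frac{sX_{l,i}^2}{1+s\lambda_i}\Big\}
\le\frac s2\sum_i\Big\{\lambda_i-\frac{X_{l,i}^2}{1+\lambda_i/2}\Big\}
\le\frac s2\Big(Q_l+\frac12-s\Big).
\]
The right side is at most $(Q_l)_+/4+1/32$. Hence $\Lambda_l^2\le e^{1/16}(1+e^{Q_l/2})$.

For each $l$ we can write $Q_l=\sum_ia_i(1-\zeta_i^2)$, with independent standard normal $\zeta_i$ and $0\le a_i\le\lambda_i$. So
\[
\E e^{Q_l/2}=\prod_ie^{a_i/2}(1+a_i)^{-1/2}\le\prod_ie^{a_i^2/4}\le e^{1/4}.
\]
Doob's $L^2$ inequality for the submartingale $e^{Q_l/4}$ now gives $\E[\max_l\Lambda_l^2]\le e^{1/16}(1+4e^{1/4})\le9$.
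\end{proof}

\begin{lemma}[Density bounds]\label{lem:density}
Let $n\ge16$, and let $G$ be as in Appendix~\ref{app:lower}.
\begin{enumerate}
\item[(a)] If $\vartheta$ and $Z$ are independent $\N(0,I_n)$ vectors, then $G(\vartheta,\vartheta+Z)$ has density at least $1/(40\sqrt n)$ on $[-\sqrt n,\sqrt n]$.
\item[(b)] If $y$ is fixed and $\vartheta'\sim\N(y/2,I_n/2)$, then $G(\vartheta',y)$ has density at most $2/\sqrt n$.
\item[(c)] For this $\vartheta'$ and any fixed $z$, $\bbP(\|\vartheta'-z\|\le\sqrt n/2)\le e^{-n/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $G=\frac14\sum_i(\vartheta_i^2+2\vartheta_iZ_i-Z_i^2)$, where $i$ indexes coordinates. The quadratic form in parentheses has eigenvalues $\pm\sqrt2$. So $G$ has the law of $\langle U,V\rangle/\sqrt2$, with $U$ and $V$ independent $\N(0,I_n)$ vectors. Its density at $s$ is
\[
\E\Big[\frac{e^{-s^2/\|U\|^2}}{\sqrt\pi\,\|U\|}\Big].
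\]
By Chebyshev's inequality, $n/2\le\|U\|^2\le2n$ with probability at least $1/2$. For $|s|\le\sqrt n$, the density is therefore at least $e^{-2}/(2\sqrt{2\pi n})\ge1/(40\sqrt n)$.

(b) We have $G(\vartheta',y)=\frac14\|y\|^2-\frac14X$, where $X=2\|y-\vartheta'\|^2$ is noncentral $\chi_n^2$. After a rotation, $X$ is a central $\chi^2_{n-1}$ variable plus an independent variable. With $a=(n-3)/2$, the maximum of the $\chi_{n-1}^2$ density is
\[
\frac{a^ae^{-a}}{2\Gamma(a+1)}\le\frac1{2\sqrt{2\pi a}},
\]
by Stirling's lower bound. So $G$ has density at most $2/\sqrt{\pi(n-3)}\le2/\sqrt n$.

(c) A noncentral $\chi_n^2$ variable is stochastically larger than a central one. The probability is thus at most $\bbP(\chi_n^2\le n/2)$. Apply the bound $\bbP(\chi^2_n\le n-2\sqrt{nu})\le e^{-u}$ of \citet[Lemma~1]{lm} with $u=n/16$.
\end{proof}

\end{document}
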